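# Dimension-Free Global Convergence of Structured Policy Iteration for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Policy Iteration (S-PI) is a proximal gradient method for the linear quadratic regulator (LQR) with a sparsity or low-rank penalty. Park et al. (2020) state that it converges linearly to a stationary point, at a rate that deteriorates polynomially with the dimension. We prove that, for the lasso on a network of subexponential growth, S-PI started at the Riccati gain converges to the unique *global* minimizer for every weight up to a threshold. The threshold, the stepsize and the contraction factor are bounded independently of the size of the network. This holds although the objective can have exponentially many stationary points. On graphs of polynomial growth it gives the optimal sparse policy in nearly linear time. The same convergence guarantee holds for the nuclear norm without any network structure. Some restriction is necessary: we give a three-state instance on which the published statement is false. For arbitrary weights and convex regularizers, we prove linear convergence for almost every initial-state covariance.

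## 1. Introduction

A controller for a large network should use few communication links. A common way to find one is to add a lasso penalty $\lambda\|K\|_1$ to the LQR cost of the feedback gain $K$. The penalty destroys the gradient dominance on which the global theory of policy gradient for LQR rests.

Park, Rossi, Wen, Wu and Zhao (2020) proposed S-PI for this problem. Their Theorem 1 asserts that the iterates approach a stationary point $K^\star$ with

$$\|K^i-K^\star\|_F^2\le(1-1/\kappa)^i\,\|K^0-K^\star\|_F^2 .$$

The statement says nothing about the quality of $K^\star$. Its constant $\kappa$ is at least of order $n^3$ on their benchmark with $n$ states. Moreover, its proof uses a strong convexity property that the LQR cost does not have, and the statement fails in general (Proposition 2).

We prove this inequality with $K^\star$ the global minimizer and $\kappa$ independent of the dimension, for a range of weights whose dependence on the dimension is optimal.

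**Summary of contributions.**

- For the lasso and local group lasso on networks, we prove global optimality and a dimension-free rate for all $\lambda\le\lambda_0$, with $\lambda_0$ independent of $n$. The iterates have bandwidth $O(\log(1/\lambda))$. For the nuclear norm, optimality and rate need no network assumption (Theorem 1, in Section 2.3).
- On graphs of polynomial growth, we compute the global minimizer in nearly linear time. One dense iteration of S-PI already costs order $n^3$ (Corollary 1, in Section 2.3).
- For every plant, weight and convex regularizer, we prove linear convergence from every stable gain, for almost every initial-state covariance (Theorem 2, in Section 3).
- We show that the weight must be restricted in Theorem 1, and that without network structure the lasso threshold is only of order $1/n$. We also show that the objective can have exponentially many stationary points under the hypotheses of Theorem 1 (in Section 4).

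### 1.1 Preliminary and background

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the operator, Frobenius, nuclear and entrywise $\ell_1$ norms. The inner product is $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$, and $\operatorname{cond}(X)=\|X\|/\sigma_{\min}(X)$.

**Background on LQR.** The dynamics are $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbf R^n$, $u_t\in\mathbf R^m$ and $(A,B)$ stabilizable. The cost matrices $Q,R$ and the covariance $\Sigma_0=\mathbf E x_0x_0^T$ are positive definite. A gain $K$ is *stable* if $A_K=A+BK$ has spectral radius below one. For stable $K$ put

$$P(K)=\sum_{t\ge0}(A_K^T)^t(Q+K^TRK)A_K^t,\qquad \Sigma(K)=\sum_{t\ge0}A_K^t\Sigma_0(A_K^T)^t, \tag{1}$$

$$H(K)=R+B^TP(K)B,\qquad E(K)=RK+B^TP(K)A_K .$$

The policy $u_t=Kx_t$ has cost $f(K)=\operatorname{Tr}(\Sigma_0P(K))$, and we set $f=\infty$ at unstable gains. We use two identities from Fazel et al. (2018). The first is $\nabla f(K)=2E(K)\Sigma(K)$. The second states that, for stable $K$ and $K+\Delta$,

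$$f(K+\Delta)-f(K)=\operatorname{Tr}\Big(\Sigma(K+\Delta)\big(2\Delta^TE(K)+\Delta^TH(K)\Delta\big)\Big). \tag{2}$$

The Riccati gain $K_\circ$ minimizes $f$ and is the only stable gain with $E(K)=0$. We write $A_\circ,P_\circ,\Sigma_\circ,H_\circ$ for the matrices above at $K_\circ$.

### 1.2 Related work

**LQR with structured policy.** Fazel et al. (2018) proved global linear convergence of policy gradient without a penalty. Besides S-PI, methods for the penalized problem include ADMM (Lin et al., 2013) and iterative thresholding started at the Riccati gain (Cho, 2022). For structural constraints and output feedback, the general guarantees are convergence to stationarity (Bu et al., 2020; Fatkhullin and Polyak, 2021) and fast convergence near a nondegenerate local minimizer (Duan et al., 2021; Talebi and Mesbahi, 2022). Furieri et al. (2020) obtain global optimality for a class of finite-horizon problems that includes the quadratically invariant ones. We know of no earlier global guarantee for the lasso problem on large networks at a fixed weight.

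**Spatial decay.** Decay of the Riccati gain was studied by Bamieh et al. (2002) and Motee and Jadbabaie (2008). Shin et al. (2023) proved exponential decay on graphs, uniformly in their size, and near-optimality of the truncated gain under subexponential growth. Our Lemma 1 is a version of their decay result, proved here for completeness. Exponential weights are due to Combes and Thomas (1973), and decay of inverses is classical (Jaffard, 1990). Shin et al. (2022) prove decay of sensitivity in graph-structured nonlinear programs. The new step here is Lemma 3, which controls the whole nonlinear trajectory and uses thresholding to recover the decay lost in the weighted estimates.

**Generic nondegeneracy.** Drusvyatskiy et al. (2016) show that semialgebraic problems are nondegenerate after a generic linear tilt. Theorem 2 perturbs only $\Sigma_0$, which may have far fewer entries than $K$, and does not need semialgebraicity. Its proof adapts the parametrization of Minty (1962) and the error-bound argument of Luo and Tseng (1993).

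## 2. Globally Optimal Structured Policy for LQR

### 2.1 Problem statement

For a convex function $r:\mathbf R^{m\times n}\to[0,\infty)$ and a weight $\lambda>0$, the problem is

$$\text{minimize}\quad F(K)=f(K)+\lambda r(K).$$

A stable gain is *stationary* if $0\in\partial F(K):=\nabla f(K)+\lambda\partial r(K)$.

**Regularizer.** The main examples are the lasso $\|K\|_1$, the group lasso $\sum_g\|K_g\|_2$ over a partition of the entries, the nuclear norm, and $\|K-K^{\rm ref}\|_F^2$. Put

$$g_r=\sup\{\|G\|:\ G\in\partial r(K),\ \|K-K_\circ\|\le1\}.$$

Then $g_r\le1$ for the nuclear norm, and $g_r\le2+2\|K_\circ-K^{\rm ref}\|$ for the last example. For the lasso $g_r\le\sqrt{mn}$, and equality can occur. This growth is the main obstacle to a dimension-free result.

### 2.2 Structured Policy Iteration (S-PI)

An iteration of S-PI evaluates $P(K)$ and $\Sigma(K)$ and forms

$$K^+=\operatorname{prox}_{\eta\lambda r}\big(K-\eta\nabla f(K)\big),\qquad \operatorname{prox}_h(Z)=\arg\min_X\ h(X)+\tfrac12\|X-Z\|_F^2 .$$

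**Linesearch.** Each iteration begins with the same first trial stepsize. The stepsize is multiplied by $\beta\in(0,1)$ until $K^+$ is stable and

$$f(K^+)\le f(K)+\langle\nabla f(K),K^+-K\rangle+\tfrac1{2\eta}\|K^+-K\|_F^2. \tag{3}$$

We study the infinite sequence $K^0,K^1,\dots$ of accepted gains.

### 2.3 Convergence analysis of S-PI

**Assumption 1.** For some $L\ge2$, the matrices $A,B,Q,R,\Sigma_0,Q^{-1},R^{-1},\Sigma_0^{-1},P_\circ$ have operator norm at most $L$.

For the lasso we also use the geometry of the network. Call the $n+m$ state and input coordinates *sites*. Let $d$ be a pseudometric on the sites, so that coordinates of one subsystem may be at distance zero.

**Assumption 2.** Each $X\in\{A,B,Q,R,\Sigma_0\}$ satisfies $|X_{ab}|\le Le^{-d(a,b)}$. For a fixed function $v:(0,\infty)\to(0,\infty)$,

$$\sum_b e^{-\alpha d(a,b)}\le v(\alpha)\qquad\text{for every site $a$ and every }\alpha>0 .$$

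One function $v$ serves all networks that share a subexponential bound on the size of balls, such as paths and grids of fixed dimension. A group lasso is *local* if, in each group, the row sites are at mutual distance zero and so are the column sites. This includes the lasso, and the penalty with one group per pair of subsystems.

In this section and Appendix B, a *constant* is a positive number depending only on $L$, and also on $v$ when Assumption 2 is used. In particular it does not depend on $n$, $m$ or $\lambda$. The letter $C$ denotes constants that may change from line to line.

**Stepsize.** Put $\mu=\sigma_{\min}(H_\circ)\sigma_{\min}(\Sigma_\circ)$ and $M=\|H_\circ\|\|\Sigma_\circ\|$. We take a first trial stepsize $\eta$ and define $\kappa,q$ by

$$\frac1{6L^8}\le\eta\le\frac1{3M},\qquad \kappa=\frac1{\eta\mu},\qquad q=1-\frac1\kappa. \tag{4}$$

The interval is nonempty (Appendix B.1). Its right endpoint gives $\kappa=3\operatorname{cond}(H_\circ)\operatorname{cond}(\Sigma_\circ)$.

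At a fixed weight, S-PI can travel a Frobenius distance of order $\lambda\sqrt n$, so a small Frobenius ball cannot contain its trajectory. We use two other kinds of norm. A real function $\varphi$ on the sites defines diagonal matrices $e^\varphi$ on states and on inputs. Set

$$N_\alpha(X)=\sup\{\|e^\varphi Xe^{-\varphi}\|:\ \varphi\text{ is }\alpha\text{-Lipschitz}\}.$$

Given $\gamma>0$ and sites $p,p'$, set $W_p=e^{-\gamma d(\cdot,p)}$ and

$$\|X\|_{p,p'}=\max\{\|W_pXW_{p'}\|_F,\ \|W_{p'}XW_p\|_F\}.$$

The first norm measures off-diagonal decay. The second measures the size of $X$ near one link, in both directions.

**Lemma 1.** *Under Assumptions 1 and 2, there is a constant $\alpha$ such that $N_{4\alpha}(X)\le C$ for $X\in\{A,B,Q,R,\Sigma_0,K_\circ\}$.*

The gradient step contracts in all the local norms at once.

**Lemma 2.** *(a) Under Assumption 1 there is a constant $\delta$ such that every $K$ with $\|K-K_\circ\|\le\delta$ is stable and satisfies $\mu I\preceq\nabla^2f(K)\preceq3MI$.*

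*(b) Under Assumptions 1 and 2, after decreasing $\alpha$, there are constants $\gamma\le\alpha$ and $\delta'\le\delta/2$ with the following property. On $\mathcal B=\{K:N_\alpha(K-K_\circ)\le\delta'\}$, the map $K\mapsto K-\eta\nabla f(K)$ is $q$-Lipschitz in every norm $\|\cdot\|_{p,p'}$.*

The next two lemmas confine the iteration with fixed stepsize $\eta$ and $K^0=K_\circ$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $r$ be a local group lasso. If $\lambda$ is below a constant, all iterates lie in $\mathcal B$. Moreover $|(K^{i+1}-K^i)_{ab}|\le C\lambda q^i$, and there is $\ell\le C\log(1/\lambda)$ such that $K^i_{ab}=0$ whenever $i\ge1$ and $d(a,b)>\ell$.*

**Lemma 4.** *Let Assumption 1 hold. If $\lambda g_r$ is below a constant, all iterates satisfy $\|K^i-K_\circ\|\le\delta/2$.*

A stationary point in this region is better than every other gain, however distant.

**Proposition 1.** *Under Assumption 1, the constant $\delta$ can be chosen so that every stationary $\bar K$ with $\|\bar K-K_\circ\|\le\delta$ satisfies*

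$$F(K)\ge F(\bar K)+\tfrac12\sigma_{\min}(R)\sigma_{\min}(\Sigma_0)\|K-\bar K\|_F^2\qquad\text{for all }K. \tag{5}$$

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. Run S-PI from $K^0=K_\circ$ with first trial stepsize $\eta$ as in (4). There is a constant $\lambda_0$ such that the conclusions below hold in each of these cases:*

- *(I) Assumption 2 holds, $r$ is the lasso or a local group lasso, and $\lambda\le\lambda_0$.*
- *(II) $r$ is any regularizer as in Section 2.1, and $\lambda g_r\le\lambda_0$.*

*(a) The linesearch accepts $\eta$ at every iteration.*

*(b) $F$ has a unique global minimizer $K^\star$, and (5) holds with $\bar K=K^\star$.*

*(c) For all $i\ge0$,*

$$\|K^i-K^\star\|_F\le(1-1/\kappa)^i\,\|K^0-K^\star\|_F .$$

*(d) In case (I), $\max_{a,b}|(K^i-K^\star)_{ab}|\le C\lambda(1-1/\kappa)^i$. The gains $K^1,K^2,\dots$ and $K^\star$ vanish at all entries with $d(a,b)>C\log(1/\lambda)$.*

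Since $\mu\ge\sigma_{\min}(R)\sigma_{\min}(\Sigma_0)$, part (c) implies the inequality of Park et al. with their stepsize bound replaced by $\eta$. By (d), the number of iterations needed for a given entrywise accuracy does not depend on the size of the network at all.

**Corollary 1.** *In case (I), let $d$ be the hop distance in a given graph, each node of which carries at least one site. Suppose the data vanish at distance greater than one, and every ball of radius $t$ contains at most $L(1+t)^D$ sites. Allow constants to depend on $D$. Then $K^\star$ has at most $C\log^D(1/\lambda)$ nonzero entries per row, and*

$$f(K^\star)-f(K_\circ)\le Cn\lambda^2\log^D(1/\lambda).$$

*For $\epsilon\in(0,1/2)$, a stable gain within Frobenius distance $\epsilon$ of $K^\star$ can be computed from the data in $C(n+m)\log^C\frac{n+m}{\epsilon\lambda}$ real arithmetic operations, square roots included.*

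## 3. Toward Arbitrary Weights

For large weights, linear convergence can fail. The next theorem shows that, whatever the plant and the regularizer, this requires an exceptional covariance. It uses neither assumption of Section 2.3.

**Theorem 2.** *Fix $A,B,Q,R,\lambda$ and $r$. For Lebesgue-almost every $\Sigma_0\succ0$, every stationary point of $F$ is isolated and the following holds. From every stable $K^0$, and for all linesearch parameters, S-PI converges to a stationary point $K^\star$, with*

$$\|K^i-K^\star\|_F\le c\,\zeta^i$$

*for some $c<\infty$ and $\zeta<1$ that depend on the instance and the run.*

The proof rests on a property special to LQR. The Hessian of $f$ is positive in every direction that leaves $P(K)$ unchanged to first order, and those are exactly the directions that a change of $\Sigma_0$ cannot tilt.

## 4. Examples

### 4.1 The Laplacian system

The benchmark of Park et al. has $A$ tridiagonal, with diagonal entries $1.1$ and off-diagonal entries $0.1$. It has $B=Q=I$ and $R=1000I$. Take $\Sigma_0=I$, and place state $j$ and input $j$ at the point $j$ of a line. Since $P_\circ\preceq P(-A)\preceq1691I$, both assumptions hold for all $n$, with $L=1700$ and $v(\alpha)=2\coth(\alpha/2)$.

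The Riccati problem decouples in an eigenbasis of $A$. An eigenvalue $a>0$ gives a closed-loop eigenvalue $a_\circ\in(0,1)$ with

$$a_\circ+1/a_\circ=(1.001+a^2)/a\ge2\sqrt{1.001},$$

so $a_\circ<0.969$. Hence $\operatorname{cond}(\Sigma_\circ)\le16.4$. Also $\operatorname{cond}(H_\circ)\le2.7$. For $\lambda\le\lambda_0$ and $\eta=1/(3M)$, Theorem 1 therefore gives $\kappa\le133$ for every $n$.

In comparison, the stepsize bound in Lemma 4 of Park et al. is at most $1/(16F(K^0)^3)\le1/(16n^3)$ here, so their $\kappa$ is $\Omega(n^3)$.

### 4.2 The range of weights

**Proposition 2.** *Let $n=m=3$, $B=R=\Sigma_0=I$, $Q=3I$, $\lambda=32$ and*

$$A=\begin{pmatrix}0&0&0\\16&0&0\\0&4&0\end{pmatrix}.$$

*Let $r$ be the lasso or the nuclear norm.*

*(a) For any linesearch parameters, there is a stable $K^0$ from which S-PI converges to a point $\bar K$ with $\|K^i-\bar K\|_F\ge c/i$ for some $c>0$ and all $i\ge1$.*

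*(b) Conclusions (b) and (c) of Theorem 1 do not both hold.*

*For the lasso, both failures also occur at $\lambda=96/n$, on plants with $n=m=3k$ that satisfy Assumption 1 with one $L$ for all $k$.*

Part (a) refutes Theorem 1 of Park et al. as stated. The proof of their Lemma 2 uses $\Sigma(K)$ in the linear term of (2), where $\Sigma(K+\Delta)$ is required.

Part (b) shows that a bound on $\lambda$ is needed in Theorem 1. The last statement, together with case (II), shows that the lasso threshold for general plants with $m=n$ has order exactly $1/n$. Case (I) raises it by a factor of order $n$.

### 4.3 The number of stationary points

**Proposition 3.** *There is a plant with three states and one input such that, for every $\lambda\in(0,1]$, the lasso objective for $N$ decoupled copies of it has at least $2^{\lfloor N/\lceil1/\lambda\rceil\rfloor}$ stationary points.*

Placed along a path, these copies satisfy both assumptions uniformly in $N$. So case (I) cannot be deduced from gradient dominance or from uniqueness of the stationary point. Proposition 3 also gives a negative answer to the uniqueness question in Appendix A of Park et al.

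## 5. Conclusion and Discussion

Below a fixed weight, S-PI solves the lasso-regularized LQR problem globally on networks of any size, with a fixed stepsize and a fixed rate.

The order of the threshold in the dimension is optimal, but we have not optimized its value. We do not claim that it covers the weights near $600$ in the experiments of Park et al. Above the threshold, Theorem 2 gives neither global optimality nor a uniform rate. We have not treated the model-free algorithm.

## A. Non-convexity of Regularized LQR

### A.1 Descent properties

We first record standard facts about any fixed instance. Sublevel sets of $f$, and hence of $F$, are compact. Indeed, a bound on $f$ bounds $P(K)$ and $K$. Any limit of such pairs satisfies $P\succeq Q+A_K^TPA_K$ with $P\succ0$, which forces stability.

For $G\in\partial r(K)$ we have $K=\operatorname{prox}_{\eta\lambda r}(K+\eta\lambda G)$. Since the proximal map is nonexpansive, $\|K^+-K\|_F\le\eta\|\nabla f(K)+\lambda G\|_F$. So on a sublevel set, every stepsize below a fixed positive number gives a stable $K^+$ satisfying (3).

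The proximal step satisfies $(K-K^+)/\eta-\nabla f(K)\in\lambda\partial r(K^+)$. With (3) and convexity of $r$, this gives

$$F(K^{i+1})\le F(K^i)-\tfrac1{2\eta_i}\|K^{i+1}-K^i\|_F^2. \tag{6}$$

Thus a run stays in its initial sublevel set, and its stepsizes $\eta_i$ lie in a compact subinterval of $(0,\infty)$. Since $\nabla f$ is Lipschitz on that set, the same inclusion gives

$$V^{i+1}\in\partial F(K^{i+1})\quad\text{with}\quad\|V^{i+1}\|_F=O(\|K^{i+1}-K^i\|_F). \tag{7}$$

In particular, the steps tend to zero and every cluster point is stationary.

### A.2 Proof of Proposition 2

Let $\mathcal P$ be the plane of gains supported on the entries $(2,1)$ and $(3,2)$. On $\mathcal P$ the matrix $A_K$ is nilpotent, and $P(K),\Sigma(K)$ are diagonal. Hence $\nabla f(K)\in\mathcal P$. The two regularizers agree on $\mathcal P$, and both proximal maps act there by entrywise soft thresholding. So S-PI preserves $\mathcal P$.

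Put $x=16+K_{21}$ and $y=3+K_{32}$. Then

$$P_{33}=3,\qquad P_{22}=15+4y^2,\qquad P_{11}=3+(x-16)^2+x^2P_{22}.$$

The gradient of $f$ vanishes at $(x,y)=(1,0)$, so $K_\circ\in\mathcal P$. Expanding, and using $|K_{ab}|\ge-K_{ab}$, we get on $\mathcal P$

$$F\ge805+\Psi,\qquad \Psi=4(xy-2)^2+4(2x+y-4)^2,$$

with equality when $x\le16$ and $y\le3$.

A critical point of $\Psi$ satisfies $(xy-2)(y-2x)=0$. If $xy=2$, then $2x+y=4$. If $y=2x$, then $x^3+x-2=0$. In both cases $(x,y)=(1,2)$. Call this gain $\bar K$. It is the unique minimizer of $F$ on $\mathcal P$.

**(a)** Take orthonormal coordinates $z=(s,w)$ on $\mathcal P$, centered at $\bar K$, with the $s$-axis along $(2,1)$. Then

$$\Psi=40s^2+O(|z|^3),\qquad\nabla\Psi=(80s,0)+O(|z|^2).$$

Near $\bar K$, each trial step of S-PI is a gradient step for $\Psi$ and has length $O(|z|)$. Since $\bar K$ is a strict minimizer on $\mathcal P$, a run started close enough to it stays close, by (6). The run converges to $\bar K$, the only nearby stationary point in $\mathcal P$.

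Inequality (6) reads $\Psi(z^+)\le\Psi(z)-\frac{\eta_i}2|\nabla\Psi(z)|^2$. So, for some $c_1\in(0,1)$,

$$(s^+)^2\le(1-c_1)s^2+O(|z|^3),\qquad w^+=w+O(|z|^2).$$

Hence the cone $|s|\le|w|$ is invariant near the origin. In this cone $|w^+|\ge|w|-O(w^2)$, so $1/|w^+|\le1/|w|+O(1)$. A start with $s=0$ and small $w\ne0$ therefore has $|w_i|\ge c/i$.

**(b)** The run from $K_\circ$ stays in $\mathcal P$. If it converged to a global minimizer, that minimizer would be $\bar K$. But $F-F(\bar K)=16t^4$ at $(x,y)=(1+t,2-2t)$ for small $t$, which contradicts (5).

**Large plants.** Let $J=\mathbf 1\mathbf 1^T/k\in\mathbf R^{k\times k}$. Use the state matrix $J\otimes A$, with $B=R=\Sigma_0=I$ and $Q=3I$. Diagonalizing $J$ splits this plant orthogonally into the one above and copies with zero state matrix. So Assumption 1 holds uniformly in $k$, the Riccati gain is $J\otimes K_\circ$, and the gradient at $J\otimes K$ is $J\otimes\nabla f(K)$.

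We have $\|J\otimes K\|_F=\|K\|_F$ and $\|J\otimes K\|_1=k\|K\|_1$. Soft thresholding $J\otimes Z$ at level $\eta\lambda$ amounts to thresholding $Z$ at level $k\eta\lambda$. For $\lambda=32/k$, the subspace $J\otimes\mathcal P$ therefore carries the same iteration, and the same objective up to an additive constant. ∎

### A.3 Proof of Proposition 3

Start with $Ae_1=e_2$, $Ae_2=e_3$, $Ae_3=0$, $B=e_1$, $Q=\Sigma_0=I$ and $R=1$. Then $P(0)$ is diagonal and $E(0)=0$, so $K_\circ=0$.

Let $\hat K=(2.7,-2.43,0.729)$. The closed loop for $s\hat K$ has characteristic polynomial

$$z^3+c_1z^2+c_2z+c_3,\qquad(c_1,c_2,c_3)=-s\hat K .$$

At $s=1$ this is $(z-0.9)^3$, which is stable. At $s=3/4$ we have $c_2-c_1c_3>0.71>1-c_3^2$. This violates the Schur–Cohn necessary condition $|c_2-c_1c_3|<1-c_3^2$. So the component of $\{s:s\hat K\text{ stable}\}$ containing $1$ is a bounded open interval in $(3/4,\infty)$.

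For $\nu\in[1,2]$, the function $f(s\hat K)+\nu s$ tends to infinity at both ends of this interval. Let $s_\nu$ be a minimizer on it. Since $f(s_\nu\hat K)\le f(\hat K)+2$, the gradients $\nabla f(s_\nu\hat K)$ are bounded uniformly in $\nu$.

Change the state coordinates by the matrix with rows $\hat K,\varepsilon e_2^T,\varepsilon e_3^T$, and transform all data accordingly. The gain $s_\nu\hat K$ becomes $K_\nu=(s_\nu,0,0)$. The first partial derivative of $f$ there is $-\nu$. For a small $\varepsilon$ independent of $\nu$, the other two have modulus at most $1$. So $K_\nu$ is stationary for the lasso with weight $\nu$. This is the required plant.

Now let $k=\lceil1/\lambda\rceil$ and $\nu=k\lambda\in[1,2]$. On $k$ copies, with $J$ as above, the gradient at $J\otimes K_\nu$ is

$$J\otimes\nabla f(K_\nu)+(I-J)\otimes\nabla f(0)=J\otimes\nabla f(K_\nu).$$

Its entries are those of $\nabla f(K_\nu)$ divided by $k$, so $J\otimes K_\nu$ is stationary for the weight $\lambda$.

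On each of $\lfloor N/k\rfloor$ disjoint blocks of $k$ copies, choose either this gain or zero. Use zero on the remaining copies. The gradient is block diagonal, so every such choice is stationary. ∎

## B. Proofs for the Convergence Analysis of S-PI

### B.1 Basic estimates

The Lyapunov equation for $P_\circ$ and Assumption 1 give $\|K_\circ\|\le L$, $\operatorname{cond}(P_\circ)\le L^2$ and $A_\circ^TP_\circ A_\circ\preceq(1-L^{-2})P_\circ$. Hence $\|A_\circ^t\|^2\le L^2(1-L^{-2})^t$ and $\|\Sigma_\circ\|\le L^5$. Since $\|H_\circ\|\le2L^3$, we have $L^{-2}\le\mu\le M\le2L^8$. So the interval in (4) is nonempty, and $\eta,1/\eta,\kappa\le C$.

Put $\theta=1-1/(4L^2)$. If $\|X-A_\circ\|\le1/(4L^3)$, then $\|P_\circ^{1/2}XP_\circ^{-1/2}\|\le\theta$. Thus

$$\|X-A_\circ\|\le\frac1{4L^3}\quad\Longrightarrow\quad\|X^t\|\le L\theta^t\ \text{ for all }t\ge0. \tag{8}$$

The norm $N_\alpha$ is submultiplicative, invariant under transposition and nondecreasing in $\alpha$. We have $N_0=\|\cdot\|$. We need four further properties, for $\alpha>0$.

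**(N1)** $|X_{ab}|\le N_\alpha(X)e^{-\alpha d(a,b)}$. To see this, take $\varphi=\alpha d(\cdot,b)$.

**(N2)** If $|X_{ab}|\le\varepsilon e^{-2\alpha d(a,b)}$ for all $a,b$, then $N_\alpha(X)\le\varepsilon v(\alpha)$. Indeed, all absolute row and column sums of $e^\varphi Xe^{-\varphi}$ are at most $\varepsilon v(\alpha)$.

**(N3)** If $\varphi$ is $\gamma$-Lipschitz with $0<\gamma\le\alpha$, then $\|e^\varphi Xe^{-\varphi}-X\|\le2(\gamma/\alpha)N_\alpha(X)$. The analytic function $z\mapsto e^{z\varphi}Xe^{-z\varphi}$ has norm at most $N_\alpha(X)$ on $|z|\le\alpha/\gamma$, because the imaginary part of $z$ acts unitarily. The Schwarz lemma gives the claim.

**(N4)** If $N_\alpha(X)\le c$ and $\|X^{-1}\|\le c$, then $N_\gamma(X^{-1})\le2c$ for $\gamma=\alpha/(4c^2)$. This follows from (N3) and a Neumann series.

Properties (N3) and (N4) hold equally for operators on square-summable sequences of states and inputs, with $e^\varphi$ acting at each time.

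### B.2 Proof of Lemma 1

By (N2), each data matrix has $N_{1/2}\le C$. On square-summable sequences $z=(x_t,u_t)_{t\ge0}$ define

$$(\mathcal Dz)_0=x_0,\qquad(\mathcal Dz)_{t+1}=x_{t+1}-Ax_t-Bu_t,\qquad(\mathcal Cz)_t=(Qx_t,Ru_t).$$

Both operators have $N_{1/2}\le C$.

The equation $\mathcal Dz=w$ is solved by $x_t=\sum_{s\le t}A_\circ^{t-s}w_s$ and $u_t=K_\circ x_t$. By (8), this right inverse has norm at most $C$. Therefore $\mathcal M=\mathcal D\mathcal C^{-1}\mathcal D^*$ satisfies $C^{-1}I\preceq\mathcal M\preceq CI$.

For $w=(\xi,0,0,\dots)$, optimality of the Riccati gain gives

$$\xi^TP_\circ\xi=\min\{\langle z,\mathcal Cz\rangle:\mathcal Dz=w\}=\langle w,\mathcal M^{-1}w\rangle .$$

Thus

$$P_\circ=(\mathcal M^{-1})_{00},\qquad K_\circ=-H_\circ^{-1}B^TP_\circ A. \tag{9}$$

Apply (N4) in turn to $\mathcal C$, $\mathcal M$ and $H_\circ$. Each application decreases the exponent by a constant factor, and submultiplicativity then bounds $K_\circ$. ∎

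### B.3 Proof of Lemma 2

We treat both parts together, with $\alpha=0$ in part (a). In part (b), Lemma 1 and (N3) let us decrease $\alpha$ so that $\|e^\varphi A_\circ e^{-\varphi}-A_\circ\|\le1/(8L^3)$ for every $\alpha$-Lipschitz $\varphi$.

Put $\varepsilon=N_\alpha(K-K_\circ)$. If $\varepsilon$ is below a constant, (8) applies to every $e^\varphi A_Ke^{-\varphi}$. So $K$ is stable and $N_\alpha(A_K^t)\le L\theta^t$. Telescoping gives $N_\alpha(A_K^t-A_\circ^t)\le Ct\theta^t\varepsilon$. We now sum the series (1), omitting the argument $K$. The matrices $P,\Sigma,H$ have $N_\alpha\le C$, and

$$N_\alpha(P-P_\circ)+N_\alpha(\Sigma-\Sigma_\circ)+N_\alpha(H-H_\circ)+N_\alpha(E)\le C\varepsilon. \tag{10}$$

Differentiating the Lyapunov equations in a direction $\Delta$ gives

$$P'=\sum_t(A_K^T)^t(\Delta^TE+E^T\Delta)A_K^t,$$

$$\Sigma'=\sum_tA_K^t(B\Delta\Sigma A_K^T+A_K\Sigma\Delta^TB^T)(A_K^T)^t .$$

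Hence

$$\nabla^2f(K)\Delta=2H\Delta\Sigma+2B^TP'A_K\Sigma+2E\Sigma'.$$

At $K_\circ$ this is $\mathcal H\Delta:=2H_\circ\Delta\Sigma_\circ$. The operator $\mathcal H$ is self-adjoint with spectrum in $[2\mu,2M]$.

By (10), $(\nabla^2f(K)-\mathcal H)\Delta$ is a sum of terms $X_j\Delta Y_j$ and $X_j\Delta^TY_j$ with $\sum_jN_\alpha(X_j)N_\alpha(Y_j)\le C\varepsilon$. Let $\|\cdot\|_\bullet$ be the operator norm, the Frobenius norm or, in part (b), any $\|\cdot\|_{p,p'}$ with $\gamma\le\alpha$. Each is invariant under transposition and satisfies $\|X\Delta Y\|_\bullet\le N_\alpha(X)\|\Delta\|_\bullet N_\alpha(Y)$. Therefore

$$\|(\nabla^2f(K)-\mathcal H)\Delta\|_\bullet\le C\varepsilon\|\Delta\|_\bullet, \tag{11}$$

with $C$ independent of $\gamma$. Part (a) follows from the Frobenius case once $C\delta\le\mu$.

For part (b), put $\tilde\Delta=W_p\Delta W_{p'}$. Then

$$W_p(\Delta-\eta\mathcal H\Delta)W_{p'}=\tilde\Delta-2\eta(W_pH_\circ W_p^{-1})\,\tilde\Delta\,(W_{p'}^{-1}\Sigma_\circ W_{p'}).$$

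By (N3), the two conjugated matrices are within $C\gamma$ of $H_\circ$ and $\Sigma_\circ$. The right side therefore has Frobenius norm at most $(1-2/\kappa+C\gamma)\|\tilde\Delta\|_F$. The same holds with $p,p'$ exchanged. Together with (11), this gives on $\mathcal B$

$$\|\Delta-\eta\nabla^2f(K)\Delta\|_{p,p'}\le(1-2/\kappa+C\gamma+C\delta')\|\Delta\|_{p,p'} .$$

Choose the constants $\gamma,\delta'$ so that the factor is at most $q$. Since $\mathcal B$ is convex, integration along segments finishes the proof. ∎

### B.4 Proof of Lemma 3

The proximal map replaces each group $Z_g$ by $(1-\eta\lambda/\|Z_g\|_2)_+Z_g$. This is nonexpansive on each group. The weights defining $\|\cdot\|_{p,p'}$ are constant on each group, because the groups are local. So the proximal map is nonexpansive in every $\|\cdot\|_{p,p'}$. By Lemma 2, a full step is $q$-Lipschitz on $\mathcal B$ in all these norms.

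**The first step.** A group has at most $v(1)^2$ entries, all with the same distance $d_g=d(a,b)$. Lemma 1 and (N1) give a constant $C_0$ with

$$\|(K_\circ)_g\|_2\le C_0e^{-4\alpha d_g}.$$

For small $\lambda$, define $\ell_0\ge0$, $\omega$ and $\ell$ by

$$C_0e^{-4\alpha\ell_0}=\eta\lambda,\qquad\omega(t)=e^{-\frac\gamma2(t-\ell_0)_+},\qquad\ell=\ell_0+\frac2\gamma\log\big(1+\kappa v(\gamma)\big).$$

Then $\ell\le C\log(1/\lambda)$ and $e^{2\alpha\ell}\le C\lambda^{-1/2}$.

Since $\nabla f(K_\circ)=0$, the first step only thresholds $K_\circ$. Hence

$$|(K^1-K^0)_{ab}|\le\min\{\eta\lambda,\ C_0e^{-4\alpha d(a,b)}\}\le\eta\lambda\,\omega(d(a,b)).$$

The triangle inequality gives $\omega(d(a,b))\le\omega(d(p,p'))\,e^{\frac\gamma2(d(a,p)+d(b,p'))}$. Multiply by the weights, square, and sum over $a,b$ using Assumption 2. This yields

$$\|K^1-K^0\|_{p,p'}\le v(\gamma)\,\eta\lambda\,\omega(d(p,p')).$$

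**Propagation.** We have $K^0\in\mathcal B$. Suppose $K^0,\dots,K^i\in\mathcal B$. Contraction gives, for $j\le i$,

$$\|K^{j+1}-K^j\|_{p,p'}\le q^jv(\gamma)\,\eta\lambda\,\omega(d(p,p')). \tag{12}$$

Summing, for $j\le i+1$,

$$\|K^j-K_\circ\|_{p,p'}\le\kappa v(\gamma)\,\eta\lambda\,\omega(d(p,p')). \tag{13}$$

This bound decays only at the rate $\gamma/2$, which is too slow to control $N_\alpha$. Thresholding removes the slow tail, as follows.

**Thresholding.** Let $Z=K^i-\eta\nabla f(K^i)$, and let $g$ be a group containing an entry $(a,b)$ with $d(a,b)>\ell$. For any matrix $X$ we have $\|X_g\|_2\le\|X\|_{a,b}$, since the weights equal one on $g$. The gradient step fixes $K_\circ$, so Lemma 2 and (13) give

$$\|Z_g\|_2\le\|(K_\circ)_g\|_2+\|K^i-K_\circ\|_{a,b}\le\big(1+\kappa v(\gamma)\big)\eta\lambda\,\omega(d(a,b))\le\eta\lambda .$$

Therefore $K^{i+1}_g=0$.

**Return to $\mathcal B$.** If $d(a,b)>\ell$, then

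$$|(K^{i+1}-K_\circ)_{ab}|\le C_0e^{-4\alpha d(a,b)}\le\sqrt{C_0\eta\lambda}\;e^{-2\alpha d(a,b)} .$$

If $d(a,b)\le\ell$, then (13) gives

$$|(K^{i+1}-K_\circ)_{ab}|\le C\lambda\le C\lambda e^{2\alpha\ell}e^{-2\alpha d(a,b)}\le C\sqrt\lambda\,e^{-2\alpha d(a,b)} .$$

By (N2), $N_\alpha(K^{i+1}-K_\circ)\le C\sqrt\lambda$, with $C$ independent of $i$. This is at most $\delta'$ when $\lambda$ is below a constant, which closes the induction. The entrywise bound on the steps is (12) with $(p,p')=(a,b)$. ∎

### B.5 Proof of Lemma 4

We first bound the powers of $I-\eta\mathcal H$ acting on matrices with the operator norm. Let $\Gamma$ be the contour at distance $\varepsilon=\mu/(2\|\Sigma_\circ\|)$ from the interval $[\sigma_{\min}(H_\circ),\|H_\circ\|]$. Diagonalizing $H_\circ$ shows that

$$(I-\eta\mathcal H)^t\Delta=\frac1{2\pi\mathrm i}\oint_\Gamma(zI-H_\circ)^{-1}\Delta\,(I-2\eta z\Sigma_\circ)^t\,dz .$$

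On $\Gamma$ the resolvent has norm at most $1/\varepsilon$, and $\|I-2\eta z\Sigma_\circ\|\le1-2\eta\mu+\eta\mu=q$. The contour has length at most $2\|H_\circ\|+2\pi\varepsilon$. So

$$\|(I-\eta\mathcal H)^t\Delta\|\le\Big(1+\frac{2M}{\pi\mu}\Big)q^t\|\Delta\|\le\kappa q^t\|\Delta\|. \tag{14}$$

Put $\Delta_j=K^j-K_\circ$ and $\rho=2\kappa^2\eta\lambda g_r$. Take $\lambda g_r$ small enough that $\rho\le\delta/2$. Suppose $\|\Delta_j\|\le\rho$ for $j\le i$. Integrating (11) with $\alpha=0$ gives $\nabla f(K^j)=\mathcal H\Delta_j+\Xi_j$, where $\|\Xi_j\|\le C_1\rho^2$ for a constant $C_1$.

If $\lambda g_r$ is below a constant, then $Z_j=K^j-\eta\nabla f(K^j)$ is within $1/3$ of $K_\circ$, and $\eta\lambda g_r\le1/3$. The continuous path $s\mapsto\operatorname{prox}_{s\eta\lambda r}(Z_j)$, $0\le s\le1$, joins $Z_j$ to $K^{j+1}$. While it lies in the unit operator-norm ball around $K_\circ$, it is within $\eta\lambda g_r$ of $Z_j$. So it never reaches the boundary of that ball. Consequently

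$$\Delta_{j+1}=(I-\eta\mathcal H)\Delta_j-\eta(\Xi_j+\lambda G_{j+1}),\qquad\|G_{j+1}\|\le g_r .$$

Since $\Delta_0=0$, (14) gives $\|\Delta_{i+1}\|\le\kappa^2\eta(C_1\rho^2+\lambda g_r)$. This is at most $\rho$ when $\kappa^2\eta C_1\rho\le1/2$, which again holds if $\lambda g_r$ is below a constant. ∎

### B.6 Proof of Proposition 1

We may assume that $K=\bar K+\Delta$ is stable. Write $E=E(\bar K)$ and

$$X_t=A_K^t\Sigma_0^{1/2},\qquad\bar X_t=A_{\bar K}^t\Sigma_0^{1/2},\qquad Y_t=X_t-\bar X_t,\qquad U_t=\Delta X_t .$$

Define $u\ge0$ by

$$u^2=\sum_t\|U_t\|_F^2=\operatorname{Tr}(\Delta\Sigma(K)\Delta^T)\ge\sigma_{\min}(\Sigma_0)\|\Delta\|_F^2 .$$

Stationarity and convexity give $\lambda r(K)-\lambda r(\bar K)\ge-2\operatorname{Tr}(\Sigma(\bar K)\Delta^TE)$. Adding (2), based at $\bar K$, we obtain

$$F(K)-F(\bar K)\ge\sigma_{\min}(R)u^2+2\operatorname{Tr}\big((\Sigma(K)-\Sigma(\bar K))\Delta^TE\big).$$

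The last trace equals

$$\sum_t\langle U_t,EY_t\rangle+\sum_t\langle\Delta Y_t,E\bar X_t\rangle .$$

We have $Y_0=0$ and $Y_{t+1}=A_{\bar K}Y_t+BU_t$. By (8) and Young's convolution inequality, $\sum_t\|Y_t\|_F^2\le Cu^2$. Only the stability margin of $\bar K$ enters this bound, not that of $K$. So the first sum has modulus at most $C\|E\|u^2$.

For the second sum, use $\|\Delta Y_t\|_*\le\|\Delta\|_F\|Y_t\|_F$ and $\|\bar X_t\|\le C\theta^t$. Its modulus is at most

$$\|E\|\,\|\Delta\|_F\sum_t\|Y_t\|_F\|\bar X_t\|\le C\|E\|u^2 .$$

Finally, $\|E\|\le C\delta$ by (10). For a small enough constant $\delta$ we get $F(K)-F(\bar K)\ge\frac12\sigma_{\min}(R)u^2$, which implies (5). ∎

### B.7 Proof of Theorem 1

Fix $\delta$ so that Lemma 2(a) and Proposition 1 both hold. Then choose $\lambda_0\le1/2$ by Lemma 3 in case (I), and by Lemma 4 in case (II). The iterates with fixed stepsize $\eta$ stay within $\delta/2$ of $K_\circ$ in operator norm.

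The ball $\|K-K_\circ\|\le\delta$ is convex and consists of stable gains. On it $\mu I\preceq\nabla^2f\preceq\eta^{-1}I$. So every step satisfies (3), and these iterates are those of S-PI. This proves (a).

On the same ball, a step is $q$-Lipschitz in Frobenius norm. The iterates therefore converge to a fixed point $K^\star$ in the ball, and they satisfy (c). A fixed point is stationary, so Proposition 1 gives (b). Part (d) follows from Lemma 3, by summing its step bounds from $i$ onward. ∎

### B.8 Proof of Corollary 1

The count of nonzero entries follows from Theorem 1(d). By (2) based at $K_\circ$, and by (10),

$$f(K^\star)-f(K_\circ)\le C\|K^\star-K_\circ\|_F^2 .$$

The entries of $K^\star-K_\circ$ are at most $C\lambda$ up to distance $\ell$, and at most $C\lambda e^{-4\alpha(d(a,b)-\ell)}$ beyond it. By polynomial growth, each column has squared norm at most $C\lambda^2(1+\ell)^D$. This gives the cost bound.

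For the running time put $T=\log\frac{n+m}{\epsilon\lambda}$. Say that a matrix has *bandwidth* $w$ if it vanishes at distances above $w$. Adding or multiplying matrices of bandwidth polynomial in $T$ costs at most $C(n+m)T^C$ operations.

**Initialization.** The operators $\mathcal C,\mathcal M,H_\circ$ in Appendix B.2 are positive definite, with spectra between two constants. In (9), replace their inverses in turn by Neumann polynomials of degree $O(T)$. The operator $\mathcal M$ and its approximation are block tridiagonal in time, so only $O(T)$ time indices affect the $(0,0)$ block. For any prescribed constant $c$, this gives a gain of bandwidth $O(T^3)$ within Frobenius distance $c\epsilon$ of $K_\circ$.

**Iterations.** Truncate the series (1) after $O(T)$ terms. On the ball $\|K-K_\circ\|\le\delta$, (8) shows that this changes a step by at most $c\epsilon$ in Frobenius norm. After each step, delete the entries at distance above $\ell$. The exact iterate vanishes there, so the deletion does not increase the error.

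Let $e_i$ be the Frobenius distance between the computed and exact iterates. Then $e_0\le c\epsilon$, and $e_{i+1}\le qe_i+c\epsilon$ as long as $e_i\le\delta/2$. Choose $c$ with $\kappa c\le\min\{\delta,1\}/2$. By induction $e_i\le\kappa c\epsilon$ for all $i$, and all computed gains are stable. By Theorem 1(d), $O(T)$ iterations suffice. ∎

## C. Proof for Arbitrary Weights

We prove Theorem 2. For symmetric $S$ write $f_S(K)=\operatorname{Tr}(SP(K))$ and $F_S=f_S+\lambda r$. In this appendix, implied constants may depend on the instance and on the point considered.

**Step 1: a local convexification.** Let $S\succ0$, let $\Sigma$ be given by (1) with $\Sigma_0=S$, and put $P'=DP(K)[\Delta]$. Differentiating the Lyapunov equation for $P$ twice gives

$$\langle\Delta,\nabla^2f_S(K)\Delta\rangle=2\operatorname{Tr}(\Delta^TH\Delta\Sigma)+4\operatorname{Tr}(\Delta^TB^TP'A_K\Sigma).$$

This is positive whenever $\Delta\ne0$ and $P'=0$.

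Fix a pair $(\bar S,\bar K)$ with $\bar S\succ0$ and $\bar K$ stationary for $F_{\bar S}$. By compactness of the unit sphere, there is $c>0$ with

$$\nabla^2f_{\bar S}(\bar K)+c\,DP(\bar K)^*DP(\bar K)\succ0 .$$

For symmetric $Y$ define $\psi_Y(K)=f_Y(K)+\frac c2\|P(K)\|_F^2$. Then

$$\nabla\psi_Y(K)=\nabla f_S(K)\qquad\text{when }S=Y+cP(K). \tag{15}$$

At $\bar Y=\bar S-cP(\bar K)$, the Hessian $\nabla^2\psi_{\bar Y}(\bar K)$ is the positive definite operator above. So there are a closed ball $\mathcal K$ of stable gains around $\bar K$, an open ball $\mathcal Y$ around $\bar Y$, and $\nu>0$ such that $\psi_Y$ is $\nu$-strongly convex on $\mathcal K$ for all $Y\in\mathcal Y$.

Let $K(Y)$ minimize $\psi_Y+\lambda r$ on $\mathcal K$. Strong convexity shows that $K(Y)$ is Lipschitz in $Y$, and that

$$\|K-K(Y)\|_F\le\|V\|_F/\nu\qquad\text{for }K\in\mathcal K,\ V\in\nabla\psi_Y(K)+\lambda\partial r(K). \tag{16}$$

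**Step 2: the exceptional set.** The map $\Phi(Y)=Y+cP(K(Y))$ is Lipschitz between spaces of equal dimension. For such a map, the points at which it has no invertible derivative have an image of measure zero. This follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3).

The set $\{(S,K):K\in\operatorname{int}\mathcal K,\ S-cP(K)\in\mathcal Y\}$ is an open neighborhood of $(\bar S,\bar K)$. Countably many such neighborhoods cover all stationary pairs. Let $\mathcal Z$ be the union of the corresponding null images, and fix $S=\Sigma_0\notin\mathcal Z$.

**Step 3: an error bound.** Let $K^\star$ be stationary for $F_S$. Choose one of these neighborhoods containing $(S,K^\star)$, and put $Y^\star=S-cP(K^\star)$. By (15) and (16), $K(Y^\star)=K^\star$, so $\Phi(Y^\star)=S$. Since $S\notin\mathcal Z$, the derivative of $\Phi$ at $Y^\star$ exists and is invertible. Hence

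$$\|Y-Y^\star\|_F=O(\|\Phi(Y)-S\|_F)\qquad\text{near }Y^\star .$$

Take $K$ near $K^\star$ and $V\in\partial F_S(K)$, and put $Y=S-cP(K)$. By (15) and (16), $\|K-K(Y)\|_F=O(\|V\|_F)$. Therefore

$$\Phi(Y)-S=c\big(P(K(Y))-P(K)\big)=O(\|V\|_F).$$

It follows that $Y-Y^\star$ is $O(\|V\|_F)$, and then so is $K(Y)-K^\star$. Thus

$$\|K-K^\star\|_F=O\big(\operatorname{dist}(0,\partial F_S(K))\big)\qquad\text{near }K^\star. \tag{17}$$

In particular, every stationary point is isolated.

**Step 4: the rate.** By Appendix A.1, a run of S-PI is bounded and its steps tend to zero. Its cluster set is therefore connected. That set consists of isolated stationary points, so the run converges to one of them, $K^\star$.

The gaps $e_i=F(K^i)-F(K^\star)$ decrease to zero. For large $i$, convexity of $r$ and smoothness of $f$ give

$$e_{i+1}\le\|V^{i+1}\|_F\|K^{i+1}-K^\star\|_F+O(\|K^{i+1}-K^\star\|_F^2).$$

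By (17), (7) and (6), the right side is at most $c_2(e_i-e_{i+1})$ for some $c_2<\infty$. Hence $e_{i+1}\le\frac{c_2}{1+c_2}e_i$ for large $i$. The same three estimates give $\|K^{i+1}-K^\star\|_F^2=O(e_i)$. Enlarging the prefactor to cover the finitely many earlier iterates completes the proof. ∎
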